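# Bilinear forms of robust scatter estimators at local spectral scales and for non-Gaussian data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the robust shrinkage (regularized Tyler) estimator of scatter when the dimension $N$ and the number of observations are proportional. For compound Gaussian observations, bilinear forms of its integer powers are known to agree with those of a regularized sample covariance matrix up to $N^{-1+\epsilon}$. We extend this comparison from powers to resolvents, down to distance $N^{-1+\epsilon}$ from the real axis. We also replace Gaussian vectors by vectors with possibly dependent coordinates whose quadratic forms have sub-exponential tails at the Hanson–Wright scale. The population covariance must be bounded and nondegenerate, and a neighbourhood of the lower end of the spectrum is excluded unless this covariance is well conditioned. In this generality the sample covariance matrix has to be self-normalized, since otherwise the error can be of order $N^{-1/2}$. For well-conditioned covariances, the rate $N^{-1+\epsilon}$ holds simultaneously for all Lipschitz functions of the estimator. For real data and regular parts of the spectrum, it holds for spectral projectors, and the eigenvectors are delocalized.

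## 1. INTRODUCTION

Many detection and subspace methods use a covariance estimate only through bilinear forms of a function of that estimate, such as its inverse or a spectral projector. For the sample covariance matrix (SCM), these forms are well understood when the dimension $N$ and the sample size $n$ are comparable. With impulsive observations $x_1,\dots,x_n\in\mathbb C^N$, the SCM is often replaced by the shrinkage version [4] of Tyler's estimator [5], defined by

$$\hat C(\rho)=\frac{1-\rho}{n}\sum_{i=1}^n\frac{x_ix_i^*}{\frac1N x_i^*\hat C(\rho)^{-1}x_i}+\rho I. \tag{1}$$

Every weight in this sum depends on the whole sample, so results on matrices with independent columns do not apply directly.

For compound Gaussian data, Couillet and McKay [3] showed that $\hat C$ is close in spectral norm to a regularized SCM $\hat S$. Kammoun, Couillet and Pascal [1, Theorem 2], with full proofs in [2], then obtained

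$$\sup_\rho N^{1-\epsilon}\,\big|a^*\hat C^k(\rho)b-a^*\hat S^k(\rho)b\big|\xrightarrow{\rm a.s.}0 \tag{2}$$

for deterministic unit vectors $a,b$ and fixed $k\in\mathbb Z$. Non-asymptotic bounds for Tyler-type estimators appear in [6, 7]. For non-Gaussian data, Romanov, Kur and Nadler [8] proved concentration of the weights, which gives a norm comparison at a rate close to $N^{-1/2}$. Louart and Couillet [9] treated the global spectrum of regularized Maronna-type estimators for concentrated vectors. For the SCM itself much finer results exist: its resolvent is known down to the eigenvalue spacing, for independent entries [11] and, since recently, for dependent coordinates [12, 13].

In this paper we prove the comparison (2) at that resolution, for i.i.d. vectors whose quadratic forms have sub-exponential tails and whose covariance is bounded and nondegenerate. After a common affine rescaling of the two matrices, the difference between bilinear forms of their resolvents at $\zeta$ is at most

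$$N^{-1+\epsilon}\,\|G(\zeta)a\|\,\|G(\zeta)b\|\qquad\text{for }\operatorname{Im}\zeta\ge N^{-1+\epsilon},$$

where $G$ is the resolvent of the comparison matrix. Here $\zeta$ is bounded, and is kept away from $0$ unless the covariance is well conditioned. No regularity of the limiting spectrum is needed. We also show that (2) is false in this class, and that it becomes true once the samples in $\hat S$ are normalized by an explicit quadratic form.

The proof borrows several ideas. The leave-one-out approximation of the weights and the monotonicity argument come from [1–3]. Interpolating high moments and closing the estimate by Grönwall's inequality follows Knowles and Yin [11]. Treating a whole column through its linear and quadratic forms follows [12, 13]. The main new ingredient is Lemma 4, by which the fluctuation of a weight is almost uncorrelated with all such forms at once. We end with an application to spectral projectors and eigenvectors.

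## 2. MAIN RESULTS

Throughout, $c_N=N/n\to c\in(0,\infty)$, $\kappa>0$ is fixed, and $\mathcal R_\kappa=[\kappa+\max\{0,1-1/c\},1]$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. It then holds almost surely for all large $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\epsilon Y$ w.o.p. for every $\epsilon>0$.

**Assumption 1.** We have $x_i=\sqrt{\tau_i}\,z_i$ and $z_i=Aw_i$. The $\tau_i>0$ are arbitrary, $A\in\mathbb C^{N\times N}$ is deterministic, and the $w_i$ are independent copies of a vector $w\in\mathbb C^N$. For a constant $K_0$:

(a) $\|w^*Bw-\operatorname{tr}B\|_{\psi_1}\le K_0\|B\|_F$ for all $B\in\mathbb C^{N\times N}$, and $\|\mathbb Eww^*-I\|_F\le K_0N^{-1/2}$.

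(b) $C=AA^*$ satisfies $\|C\|\le K_0$ and $\operatorname{tr}C=N$. For every $\rho\in\mathcal R_\kappa$, the equation $\frac1N\operatorname{tr}C(\gamma\rho I+(1-\rho)C)^{-1}=1$ has a solution $\gamma=\gamma(\rho)\ge1/K_0$.

Condition (a) holds for centered isotropic vectors with independent sub-Gaussian entries [14], or with the convex concentration property [15], the constants being bounded. The second class contains the isotropic Lipschitz images of Gaussian vectors.

The lower bound on $\gamma$ is also used in [1–3], since $\hat S$ contains $1/\gamma$. It holds for large $N$ if the spectral measure of $C$ converges to a law $\nu$ with $\nu(\{0\})<\min\mathcal R_\kappa$. We call $C$ *well conditioned* if $C\ge I/K_0$.

### 2.1. First order result

Set

$$\chi=1-(1-\rho)c_N,\qquad \sigma=\frac{1-\rho}{\gamma\chi},\qquad Q=(\sigma\chi C+\rho I)^{-1}.$$

On $\mathcal R_\kappa$, the numbers $\rho,\chi,\gamma$ are bounded above and away from zero, $\sigma$ is bounded, and $\gamma$ is Lipschitz in $\rho$. The definitions give

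$$\operatorname{tr}CQ=N\gamma,\qquad \operatorname{tr}Q=N,\qquad \chi(1+\sigma c_N\gamma)=1. \tag{3}$$

For Gaussian $w$, the first order result of [3] says that $\|\hat C-\hat S\|\to0$ almost surely, where $\hat S=\sigma H^{\rm scm}+\rho I$. We shall also use the self-normalized matrix $\hat S^\circ=\sigma H^\circ+\rho I$. Here

$$H^{\rm scm}=\frac1n\sum_{i=1}^n z_iz_i^*,\qquad H^\circ=\frac1n\sum_{i=1}^n\frac{z_iz_i^*}{r_i},\qquad r_i=\frac{z_i^*Qz_i}{N\gamma}.$$

Both are sums of i.i.d. rank-one matrices. For $C=I$, the second is the spatial-sign covariance matrix.

The two choices agree at first order, but they can differ at second order. We shall see that $H^{\rm scm}$ may be kept under the following condition, in which $z=Aw$.

**Condition (D).** For every $m\ge1$, the quantity

$$\mathbb E\Big[(z^*Qz-N\gamma)\prod_{s=1}^m(w^*u_{2s-1})(u_{2s}^*w)\Big]$$

is bounded uniformly in $N$, in $\rho\in\mathcal R_\kappa$ and in the unit vectors $u_1,\dots,u_{2m}$.

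### 2.2. Second order result

For $\rho=1$ all the estimators equal $I$. For $\rho<1$ we put $\hat H=(\hat C-\rho I)/\sigma$.

**Theorem 1.** *Let Assumption 1 hold. Take $H=H^\circ$, or take $H=H^{\rm scm}$ and assume (D). Fix $\epsilon,\ell,L>0$; the value $\ell=0$ is allowed if $C$ is well conditioned. Let $a,b$ be deterministic unit vectors. Then, w.o.p., equation (1) has a unique positive definite solution for every $\rho\in\mathcal R_\kappa$, and*

$$\big|a^*(\hat H-\zeta)^{-1}b-a^*(H-\zeta)^{-1}b\big|\le N^{-1+\epsilon}\,\|(H-\zeta)^{-1}a\|\,\|(H-\zeta)^{-1}b\| \tag{4}$$

*simultaneously for all $\rho\in\mathcal R_\kappa\setminus\{1\}$ and all $\zeta$ with $\ell\le|\zeta|\le L$ and $\operatorname{Im}\zeta\ge N^{-1+\epsilon}$.*

A norm bound of order $N^{-1/2}$ would give (4) only with $N^{-1/2}$ in place of $N^{-1}$, and only for $\operatorname{Im}\zeta\gg N^{-1/2}$.

**Corollary 1.** *In the setting of Theorem 1, let $S=\sigma H+\rho I$.*

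*(i) For every $k\in\mathbb Z$, $\ \sup_{\rho\in\mathcal R_\kappa}|a^*\hat C^kb-a^*S^kb|\prec N^{-1}$.*

*(ii) If $C$ is well conditioned, then*

$$\sup_{\rho\in\mathcal R_\kappa}\ \sup_{f\ 1\text{-Lipschitz}}\big|a^*f(\hat C)b-a^*f(S)b\big|\prec N^{-1}.$$

The next result describes the role of the normalization. Its first part shows that Corollary 1(i) contains (2).

**Proposition 1.** *Let Assumption 1 hold.*

*(i) Condition (D) holds if the entries of $w$ are independent and uniformly sub-Gaussian, with mean zero, unit variance and vanishing third moments. In particular it holds for standard Gaussian $w$.*

*(ii) For fixed $\rho\in\mathcal R_\kappa$, $\ a^*(\hat C-\hat S)b=-\sigma\,\mathbb E[(r_1-1)\,a^*z_1z_1^*b]+O_\prec(N^{-1})$.*

*(iii) There is an isotropic $w$ satisfying Assumption 1, with $C=I$, such that for every $\rho\in\mathcal R_\kappa$*

$$\sqrt N\,(\hat C-\hat S)_{11}\xrightarrow{\rm a.s.}-\frac{1-\rho}{1-(1-\rho)c}.$$

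## 3. PROOFS

### 3.1. Conventions and reduction

The letter $K$ denotes constants that may change from line to line. All estimates are uniform in the indices and parameters. Let $\mathcal F_i$ be generated by $(w_j)_{j\ne i}$, and let $\mathbb E_i$ denote integration over $w_i$.

Every variable that we integrate, and the reciprocal of every normalizing quantity, is bounded by a power of $N+\sum_j\|w_j\|^2$. Exceptional events are therefore negligible in expectations. Thus $X\prec Y$ gives $\mathbb E|X|\le N^\epsilon\mathbb EY+O(N^{-D})$, and it gives $\mathbb E_iX\prec Y$ if $Y$ is $\mathcal F_i$-measurable.

By Assumption 1(a), for $\mathcal F_i$-measurable $B$,

$$w_i^*Bw_i-\operatorname{tr}B\prec\|B\|_F,\qquad w_i^*Bw_i\prec\|B\|_1. \tag{5}$$

Bernstein's inequality on a net of the sphere gives $\|\frac1n\sum_jw_jw_j^*\|\le K$ w.o.p. With $y_j=z_j/\sqrt n$ and $M_0=\sum_jy_jy_j^*$, we thus have $M_0\le KC$ w.o.p.

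We first reduce the case $H=H^\circ$ to the case $H=H^{\rm scm}=M_0$. Fix $\rho$ and put

$$r=\frac{z^*Qz}{N\gamma},\qquad\tilde r=\max\{r,1/2\},\qquad\tilde w=w/\sqrt{\tilde r}.$$

We have $\|r-1\|_{\psi_1}\le KN^{-1/2}$ and $|\mathbb Er-1|\le K/N$. Also $|\tilde r^{-1}-1|\le2|r-1|$ and $|\tilde r^{-1}-1+(r-1)|\le2(r-1)^2$, whence $|\mathbb E\tilde r^{-1}-1|\le K/N$. Since $|\operatorname{tr}B|\le\sqrt N\|B\|_F$, the variable

$$\tilde w^*B\tilde w-\operatorname{tr}B=\tilde r^{-1}(w^*Bw-\operatorname{tr}B)+(\tilde r^{-1}-1)\operatorname{tr}B$$

has $\psi_1$-norm at most $K\|B\|_F$ and mean $O(N^{-1/2}\|B\|_F)$. So $\tilde w$ satisfies Assumption 1(a).

It also satisfies (D) at this $\rho$. Indeed, $\tilde w^*A^*QA\tilde w-N\gamma$ is bounded by $N\gamma$ and vanishes unless $r<1/2$, an event of probability at most $2e^{-\sqrt N/K}$.

Replacing each $w_j$ by $\tilde w_j$ leaves (1) unchanged and, w.o.p., turns $H^{\rm scm}$ into $H^\circ$. Hence, until the last step of Section 3.5, we fix $\rho$, assume (D) at $\rho$, and take $H=M_0$.

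### 3.2. The weights

Let $R=(\sigma M_0+\rho I)^{-1}$. Let $R_j$ and $R_{ij}$ be the same matrix with the indicated samples removed. Define

$$\chi_j=\frac1{1+\sigma y_j^*R_jy_j},\qquad \delta_j=1-\frac{y_j^*R_jy_j}{\gamma c_N}.$$

Estimates like the next one are standard under concentration of measure [10]. We give the proof under Assumption 1.

**Lemma 1.** *For $R'\in\{R,R_j\}$, $\|B\|_F\le1$ and $u>0$,*

$$\mathbb P\big(|\operatorname{tr}B(R'-\mathbb ER')|>u\big)\le4e^{-n\min\{u,u^2\}/K},\qquad \|\mathbb ER'-Q\|_F\le KN^{-1/2}.$$

*Proof.* We have $\operatorname{tr}B(R_j-R)=\sigma\chi_j\,y_j^*R_jBR_jy_j$. Given $\mathcal F_j$, the quadratic form is within $K/n$, in $\psi_1$-norm, of a constant of modulus at most $KN^{-1/2}$. The factor $\chi_j\in(0,1]$ is within $KN^{-1/2}$ of a constant. Their product is therefore within $K/n$ of a constant.

So the martingale increments of $\operatorname{tr}BR$ have conditional $\psi_1$-norm at most $K/n$, and Bernstein's inequality gives the tail bound. The same argument applies to $R_j$. The identity above also gives $\|\mathbb ER-\bar R\|_F\le KN^{-1/2}$, where $\bar R=\mathbb ER_1$.

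Put $\chi'=(1+\frac\sigma n\operatorname{tr}C\bar R)^{-1}$ and $Q'=(\sigma\chi'C+\rho I)^{-1}$. The variable $y_1^*R_1y_1-\frac1n\operatorname{tr}C\bar R$ has mean and second moment $O(1/N)$. Hence $\mathbb E\chi_1-\chi'$ and $\operatorname{Var}\chi_1$ are $O(1/N)$. By the resolvent identity,

$$\operatorname{tr}B(\mathbb ER-Q')=\sigma\chi'\operatorname{tr}(BQ'C\,\mathbb ER)-\sigma\mathbb E[\chi_1X],\qquad X=z_1^*R_1BQ'z_1.$$

Here $\operatorname{Var}X\le K$, $|\mathbb EX|\le K\sqrt N$ and $\mathbb EX=\operatorname{tr}(BQ'C\bar R)+O(N^{-1/2})$. The right-hand side is thus $O(N^{-1/2})$, and so $\|\bar R-Q'\|_F\le KN^{-1/2}$.

It follows that $\psi(\chi')=1+O(1/N)$, where $\psi(s)=s+\frac1n\operatorname{tr}\sigma sC(\sigma sC+\rho I)^{-1}$. Since $\psi'\ge1$ and $\psi(\chi)=1$ by (3), we get $\chi'-\chi=O(1/N)$. Hence $\|Q'-Q\|_F\le KN^{-1/2}$. ∎

Lemma 1, (3) and (5) give

$$\operatorname{tr}CR_j-N\gamma\prec1,\qquad\operatorname{tr}R-N\prec1,\qquad\delta_j\prec N^{-1/2},\qquad\chi_j-\chi\prec N^{-1/2}. \tag{6}$$

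The next lemma measures the influence of one sample on the other weights.

**Lemma 2.** *For $\mathcal F_i$-measurable scalars $e=(e_j)_{j\ne i}$,*

$$\sum_{j\ne i}e_j(\delta_j-\mathbb E_i\delta_j)\prec\frac{\|e\|}N.$$

*In particular, $\delta_j-\mathbb E_i\delta_j\prec N^{-1}$ for $j\ne i$.*

*Proof.* By the Sherman–Morrison formula, $\delta_j$ is the sum of an $\mathcal F_i$-measurable term and

$$\frac{\sigma}{\gamma c_N}\,\frac{|y_i^*R_{ij}y_j|^2}{1+\sigma y_i^*R_{ij}y_i}.$$

The numerator is $O_\prec(N^{-1})$, and the denominator is $\chi^{-1}+O_\prec(N^{-1/2})$. Replacing the denominator by $\chi^{-1}$ therefore costs $O_\prec(N^{-3/2}\sum_j|e_j|)=O_\prec(\|e\|/N)$.

Next, $R_{ij}y_j=s_jR_iy_j$, where $s_j=1+\sigma y_j^*R_{ij}y_j\prec1$ is $\mathcal F_i$-measurable. Thus

$$\sum_je_j|y_i^*R_{ij}y_j|^2=y_i^*By_i,\qquad B=R_i\Big(\sum_je_js_j^2y_jy_j^*\Big)R_i,\qquad\|B\|_F\prec\|e\|.$$

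By (5), $\sum_je_j\delta_j$ is $\mathcal F_i$-measurable up to $O_\prec(\|e\|/N)$. Apply $1-\mathbb E_i$. ∎

**Lemma 3.** *W.o.p., (1) has a unique positive definite solution. Moreover $\hat H=\sum_jv_jy_jy_j^*$ with $v_j=1+\delta_j+O_\prec(N^{-1})$.*

*Proof.* By the Sherman–Morrison formula, the solutions of (1) are the matrices $\sigma\sum_jv_jy_jy_j^*+\rho I$ with $v_j>0$ and $v_j\phi_j(v)=1$ for all $j$, where

$$\phi_j(v)=\frac1{\gamma c_N}\,y_j^*\Big(\sigma\sum_{l\ne j}v_ly_ly_l^*+\rho I\Big)^{-1}y_j.$$

We claim that $v'=(1+\delta_j)_j$ satisfies

$$v_i'\phi_i(v')=1+O_\prec(N^{-1}). \tag{7}$$

First, $\chi_j=\chi+\chi^2\sigma c_N\gamma\delta_j+O_\prec(N^{-1})$, while

$$\sum_j(1-\chi_j)=N-\rho\operatorname{tr}R=n(1-\chi)+O_\prec(1).$$

Hence $\sigma\sum_j\delta_j\prec1$. Let $\Delta=\sum_{j\ne i}\delta_jy_jy_j^*$, so that $\|\Delta\|\prec N^{-1/2}$. Expanding the inverse gives

$$\phi_i(v')=1-\delta_i-\frac\sigma{\gamma c_N}y_i^*R_i\Delta R_iy_i+O_\prec(N^{-1}).$$

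We have $\|\Delta-\mathbb E_i\Delta\|\prec N^{-1}$ by Lemma 2, and $\|\mathbb E_i\Delta\|_F\prec1$. By (5) and rank-one perturbation bounds,

$$y_i^*R_i\Delta R_iy_i=\frac1n\sum_j\delta_j\,y_j^*RCRy_j+O_\prec(N^{-1}).$$

Finally,

$$y_j^*RCRy_j=\chi_j^2\,y_j^*R_jCR_jy_j=\frac{\chi^2}n\operatorname{tr}(CR)^2+O_\prec(N^{-1/2}),$$

and the leading term does not depend on $j$. Since $\sigma\sum_j\delta_j\prec1$, this proves (7).

The rest is deterministic. Suppose that $\sigma\|\sum_jv_j'y_jy_j^*\|\le K$. For $s\ge1$,

$$s\,\phi_j(sv')\ge\frac{K+\rho}{K+\rho/s}\,\phi_j(v'),$$

and the inequality is reversed for $s\le1$. Let $\varepsilon$ be the largest error in (7). For a suitable constant $K'$, the increasing continuous map $v\mapsto(1/\phi_j(v))_j$ therefore preserves the box $\prod_j[(1-K'\varepsilon)v_j',(1+K'\varepsilon)v_j']$. It has a fixed point there.

If $v,\tilde v$ are solutions and $s=\max_jv_j/\tilde v_j>1$ is attained at $j$, then $1=v_j\phi_j(v)\ge s\tilde v_j\phi_j(s\tilde v)>1$. This contradiction proves uniqueness. ∎

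### 3.3. Decorrelation of a weight from its sample

Although $\delta_i$ is of order $N^{-1/2}$, its correlation with products of forms in $w_i$ is of order $N^{-1}$.

**Lemma 4.** *For fixed $m\ge0$ and $\mathcal F_i$-measurable matrices $B_1,\dots,B_m$,*

$$\mathbb E_i\Big[\delta_i\prod_{s=1}^mw_i^*B_sw_i\Big]\prec\frac1N\prod_{s=1}^m\|B_s\|_1.$$

*Proof.* For unit vectors $u=(u_1,\dots,u_{2m})$, put

$$p_u(w)=\prod_s(w^*u_{2s-1})(u_{2s}^*w),\qquad Z_u=\mathbb E[(zz^*-C)p_u(w)].$$

By (6), $N\gamma\delta_i=-(z_i^*R_iz_i-\operatorname{tr}CR_i)+O_\prec(1)$. Using singular value decompositions of the $B_s$, it is enough to prove $\sup_u|\operatorname{tr}R_iZ_u|\prec1$.

The Cauchy–Schwarz inequality and Assumption 1(a) give $|\operatorname{tr}BZ_u|\le K\|B\|_F$ for every $B$. Thus $\|Z_u\|_F\le K$. Now write

$$R_i=Q+(\mathbb ER_i-Q)+(R_i-\mathbb ER_i).$$

The first term contributes $O(1)$ by (D), or by Assumption 1(a) if $m=0$. The second contributes $O(N^{-1/2})$ by Lemma 1.

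The contribution of the third term is real-multilinear in $u$. For $m\ge1$, its supremum is at most twice its maximum over a product of $\frac1{4m}$-nets of the sphere, a set of at most $e^{KN}$ points. For $m=0$ no net is needed. By Lemma 1, this maximum exceeds $N^\epsilon$ with probability at most $4\exp(KN-nN^\epsilon/K)$. ∎

From now on, fix $\theta\in(0,1)$ and let $\zeta=\lambda+\mathrm i\eta$ satisfy $\ell\le|\zeta|\le L$ and $\eta\ge N^{-1+\theta}$. Put $\Psi=(N\eta)^{-1/2}$, so that $N^{-1/2}/K\le\Psi\le N^{-\theta/2}$.

Fix $i$ and a positive $\mathcal F_i$-measurable variable $\Lambda$. We write $X\in\mathcal T(\Lambda)$ if, up to an error $O_\prec(N^{-1/2}\Lambda)$, the variable $X$ is a sum of boundedly many terms

$$e\prod_{s=1}^mw_i^*B_sw_i,\qquad |e|\prod_s\|B_s\|_1\prec\Lambda,$$

where $m\ge0$ is bounded and $e,B_s$ are $\mathcal F_i$-measurable. This class obeys four rules.

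- **(T1)** If $X\in\mathcal T(\Lambda)$, then $X\prec\Lambda$ and $\bar X\in\mathcal T(\Lambda)$.
- **(T2)** If also $X'\in\mathcal T(\Lambda')$, then $X+X'\in\mathcal T(\Lambda+\Lambda')$ and $XX'\in\mathcal T(\Lambda\Lambda')$.
- **(T3)** If $X\in\mathcal T(1)$ and $X\prec\Psi$, then $(1+X)^{-1}\in\mathcal T(1)$.
- **(T4)** If $X\in\mathcal T(\Lambda)$, then $\mathbb E_i[\delta_iX]\prec\Lambda/N$.

The first two rules follow from (5). For (T3), truncate the geometric series after $\lceil1/\theta\rceil$ terms. For (T4), apply Lemma 4 to the main part and use $\delta_i\prec N^{-1/2}$ for the error.

### 3.4. A priori bounds at local scales

For $t\in[0,1]$ and fixed $i$, define the $\mathcal F_i$-measurable quantities

$$M=\sum_{j\ne i}(1+t\,\mathbb E_i\delta_j)y_jy_j^*,\qquad\Gamma=(M-\zeta)^{-1},\qquad\omega=1+\frac1n\operatorname{tr}C\Gamma.$$

The matrix $\Gamma$ is normal, and $|\Gamma|=(\Gamma^*\Gamma)^{1/2}$. The next lemma is a Wegner-type estimate, in the spirit of [16].

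**Lemma 5.** *For $j\ne i$ and deterministic $a$,*

$$1\prec|\omega|,\qquad y_j^*|\Gamma|y_j\prec1,\qquad|y_j^*\Gamma a|+|a^*\Gamma y_j|\prec\frac{\|\Gamma a\|}{\sqrt{N|\omega|}},\qquad\frac1n\operatorname{tr}C|\Gamma|\prec|\omega|.$$

*Proof.* In this proof $v_j=1+t\,\mathbb E_i\delta_j=1+O_\prec(N^{-1/2})$, and sums over samples omit $i$. W.o.p., $0\le M\le KC$. Comparing eigenvalue by eigenvalue gives

$$|\Gamma(\zeta)|\le K\sum_{k\ge0:\ 2^k\eta\le K}\operatorname{Im}\Gamma(\lambda+\mathrm i2^k\eta). \tag{8}$$

The sum has $O(\log N)$ terms. The estimates below hold for every fixed $L$, so they apply at all these points.

*Step 1: removing a sample.* Put

$$M_{(j)}=M-v_jy_jy_j^*,\qquad\Gamma_j=(M_{(j)}-\zeta)^{-1},\qquad\bar\Gamma_j=(\mathbb E_jM_{(j)}-\zeta)^{-1}.$$

Since $\mathbb E_i$ and $\mathbb E_j$ commute, Lemma 2 gives $\|M_{(j)}-\mathbb E_jM_{(j)}\|\prec N^{-1}$. As $N\eta\ge N^\theta$,

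$$\Gamma_j=\bar\Gamma_j+\bar\Gamma_jT\bar\Gamma_j,\qquad\|T\|\prec N^{-1}. \tag{9}$$

Let $\omega_j=1+\frac1n\operatorname{tr}C\bar\Gamma_j$. We use (5), (9), the identity $\eta\bar\Gamma_j^*\bar\Gamma_j=\operatorname{Im}\bar\Gamma_j$ and the rank-one bound $|\operatorname{tr}C(\Gamma-\Gamma_j)|\le\|C\|/\eta$. They give

$$\|\bar\Gamma_jy_j\|^2\prec\frac{|\omega_j|}\eta,\qquad1+y_j^*\bar\Gamma_jy_j-\omega_j\prec\Psi|\omega_j|^{1/2},\qquad\omega-\omega_j\prec\Psi^2(1+|\omega_j|).$$

Therefore $\beta_j=(1+v_jy_j^*\Gamma_jy_j)^{-1}$ satisfies

$$\beta_j^{-1}=\omega+O_\prec\big(\Psi(1+|\omega|)\big). \tag{10}$$

We also have $\Gamma y_j=\beta_j\Gamma_jy_j$, $\ y_j^*\Gamma=\beta_jy_j^*\Gamma_j$ and $v_jy_j^*\Gamma y_j=1-\beta_j$.

*Step 2: the first two bounds.* Consider

$$\frac1n\operatorname{tr}(M\operatorname{Im}\Gamma)=-\frac1n\sum_j\operatorname{Im}\beta_j.$$

If $|\omega|\ge1$, this is at most $2$ w.o.p. by (10). If $|\omega|<1$, it is at most $K\operatorname{Im}\omega\le K$, because $M\le KC$. By (8),

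$$\frac1n\operatorname{tr}M|\Gamma|\prec1. \tag{11}$$

Since $\sum_j|\beta_j|\le n+\operatorname{tr}M|\Gamma|$, we get $\min_j|\beta_j|\prec1$. Then (10) forces $1\prec|\omega|$, and consequently

$$\beta_j=\omega^{-1}(1+O_\prec(\Psi))\quad\text{for all }j. \tag{12}$$

In particular $y_j^*(\operatorname{Im}\Gamma)y_j\prec1$, and (8) gives $y_j^*|\Gamma|y_j\prec1$.

*Step 3: the third bound.* By (5) and (9),

$$|y_j^*\Gamma_ja|+|a^*\Gamma_jy_j|\prec N^{-1/2}(1+\Psi|\omega|^{1/2})\|\bar\Gamma_ja\|\prec\sqrt{|\omega|/N}\,\|\bar\Gamma_ja\|.$$

Multiplying by $\beta_j$ gives the claim with $\bar\Gamma_ja$ in place of $\Gamma a$. Moreover,

$$a^*(\Gamma-\bar\Gamma_j)a=a^*(\Gamma_j-\bar\Gamma_j)a-v_j\beta_j(a^*\Gamma_jy_j)(y_j^*\Gamma_ja)\prec\frac{\|\bar\Gamma_ja\|^2}N=\Psi^2\operatorname{Im}a^*\bar\Gamma_ja.$$

Taking imaginary parts shows that $\|\bar\Gamma_ja\|\le2\|\Gamma a\|$ w.o.p.

*Step 4: the last bound.* If $\ell>0$, it follows from (11) and the inequality $|\zeta||\Gamma|\le M|\Gamma|+I$.

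Suppose instead that $C$ is well conditioned. Let $\mu_1,\dots,\mu_{n_0}$ be the $n_0=\min\{N,n-1\}$ largest eigenvalues of $M$; the others vanish. Put

$$m_+=\frac1n\sum_k\frac1{\mu_k-\zeta},\qquad m_{\rm abs}=\frac1n\sum_k\frac1{|\mu_k-\zeta|},\qquad d=\frac{n-1-n_0}n\ge0.$$

Then $\frac1n\sum_j\beta_j=d-\zeta m_+$. By (12), the modulus of this number is comparable to $1/|\omega|$. Since $\operatorname{Im}m_+\le K\operatorname{Im}\omega$, we obtain

$$|d-\zeta m_+|\operatorname{Im}m_+\le K.$$

Now $|d-\zeta m_+|=|\zeta||m_+-d/\zeta|\ge|\zeta|\operatorname{Im}m_+$, so $\operatorname{Im}m_+\le K|\zeta|^{-1/2}$. The scalar form of (8) gives $m_{\rm abs}\prec|\zeta|^{-1/2}$. Hence

$$d\operatorname{Im}m_+\le(|d-\zeta m_+|+|\zeta|m_{\rm abs})\operatorname{Im}m_+\prec1,$$

and (8) gives $d\,m_{\rm abs}\prec1$. Therefore $m_{\rm abs}/|\omega|\le K(d+|\zeta|m_{\rm abs})m_{\rm abs}\prec1$.

Finally, the $N-n_0$ remaining eigenvalues are all zero, so they contribute at most $|\omega-1|+Km_{\rm abs}$ to $\frac1n\operatorname{tr}C|\Gamma|$. The others contribute at most $Km_{\rm abs}$. ∎

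### 3.5. Proof of Theorem 1

For a deterministic unit vector $a$ and $t\in[0,1]$, set

$$M_t=\sum_j(1+t\delta_j)y_jy_j^*,\qquad G_t=(M_t-\zeta)^{-1},\qquad g_t=a^*G_ta,\qquad F_t=\frac{g_t-g_0}{\operatorname{Im}g_0}.$$

The main task is to prove $F_1\prec\Psi^2$.

*Step 1: freezing the other weights.* Fix $i$ and use the notation of Section 3.4, writing $\Gamma=\Gamma_t$ when the value of $t$ matters. Then

$$M_t=M+P+(1+t\delta_i)y_iy_i^*,\qquad P=t\sum_{j\ne i}(\delta_j-\mathbb E_i\delta_j)y_jy_j^*.$$

Let $U,V$ be $\mathcal F_i$-measurable matrices with at most $N$ columns. Applying Lemma 2 to each entry and summing the squares gives

$$\|U^*PV\|_F\prec N^{-1/2}\max_{j\ne i}\|U^*y_j\|\,\|V^*y_j\|.$$

Put $W=|\Gamma|^{1/2}$ and let $u,u'\in\{\Gamma a,\Gamma^*a\}$. By Lemma 5 and (5),

$$\|WPW\|\prec N^{-1/2},\qquad\|WPu\|\prec\frac{\|\Gamma a\|}{N|\omega|^{1/2}},\qquad u'^*Pu\prec\frac{\|\Gamma a\|^2}{N^{3/2}},\qquad\|Wy_i\|^2\prec|\omega|.$$

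Let $\tilde G=(M+P-\zeta)^{-1}$. Since $W(M-\zeta)W$ is unitary, the first bound gives $\tilde G=W\Theta W$ with $\|\Theta\|\le2$ w.o.p. The identities

$$\tilde G-\Gamma=-\Gamma P\tilde G=-\tilde GP\Gamma=-\Gamma P\Gamma+\Gamma P\tilde GP\Gamma$$

then yield

$$\begin{aligned}
y_i^*(\tilde G-\Gamma)y_i&\prec N^{-1/2}|\omega|,\\
|a^*(\tilde G-\Gamma)y_i|+|y_i^*(\tilde G-\Gamma)a|&\prec N^{-1}\|\Gamma a\|,\\
a^*(\tilde G-\Gamma)a&\prec N^{-3/2}\|\Gamma a\|^2.
\end{aligned}\tag{13}$$

*Step 2: dependence on $w_i$.* We have $\|A^*\Gamma A\|_1\le\operatorname{tr}C|\Gamma|\prec n|\omega|$. With (13), this gives $y_i^*\tilde Gy_i\in\mathcal T(|\omega|)$. Also $1+t\delta_i\in\mathcal T(1)$, by (6). Hence

$$q=\omega^{-1}\big(1+(1+t\delta_i)y_i^*\tilde Gy_i\big)-1\in\mathcal T(1).$$

By (5), $1+y_i^*\Gamma y_i-\omega\prec\Psi|\omega|^{1/2}$, so $q\prec\Psi$. Rule (T3) shows that

$$\beta=\big(1+(1+t\delta_i)y_i^*\tilde Gy_i\big)^{-1}=\omega^{-1}(1+q)^{-1}\in\mathcal T(1).$$

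Put $h_t=\operatorname{Im}a^*\Gamma_ta$, so that $\|\Gamma_ta\|^2/N=\Psi^2h_t$. The product $(a^*\Gamma y_i)(y_i^*\Gamma a)$ is a rank-one quadratic form in $w_i$, of nuclear norm at most $K\Psi^2h_t$. By (5) and (13),

$$\xi=(a^*\tilde Gy_i)(y_i^*\tilde Ga)\in\mathcal T(\Psi^2h_t).$$

The Sherman–Morrison formula gives $g_t=a^*\tilde Ga-(1+t\delta_i)\beta\xi$ and $(a^*G_ty_i)(y_i^*G_ta)=\beta^2\xi$. Using the last line of (13), we conclude that

$$g_t-a^*\Gamma_ta\in\mathcal T(\Psi^2h_t),\qquad(a^*G_ty_i)(y_i^*G_ta)\in\mathcal T(\Psi^2h_t). \tag{14}$$

At $t=0$, (14) and (T3) give $h_0/\operatorname{Im}g_0\in\mathcal T(1)$, and this ratio is $1+O_\prec(\Psi^2)$. Define

$$F^{(i)}=\frac{a^*\Gamma_ta-a^*\Gamma_0a}{h_0},\qquad\Lambda=|F^{(i)}|+\Psi^2.$$

Since $h_t/h_0\le1+|F^{(i)}|$, it follows from (14) that $F_t\in\mathcal T(\Lambda)$. It also follows that

$$F^{(i)}=F_t\operatorname{Im}g_0/h_0+O_\prec\big(\Psi^2(1+|F^{(i)}|)\big),$$

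and so $\Lambda\prec|F_t|+\Psi^2$.

*Step 3: moments.* For an integer $p\ge1$,

$$\frac d{dt}\mathbb E|F_t|^{2p}=-2p\operatorname{Re}\sum_i\mathbb E[\delta_iX_i],\qquad X_i=\frac{(a^*G_ty_i)(y_i^*G_ta)}{\operatorname{Im}g_0}\,F_t^{p-1}\bar F_t^{\,p}.$$

By Step 2 and (T2), $X_i\in\mathcal T\big(\Psi^2(1+\Lambda)\Lambda^{2p-1}\big)$. Rule (T4) gives

$$\mathbb E_i[\delta_iX_i]\prec N^{-1}\Psi^2(1+|F_t|)(|F_t|+\Psi^2)^{2p-1}.$$

Let $0<\epsilon'<\theta$ and $\varepsilon_N=N^{\epsilon'}\Psi^2\le1$. Summing over $i$, we obtain

$$\frac d{dt}\mathbb E|F_t|^{2p}\le K\varepsilon_N\,\mathbb E\big[(1+|F_t|)(|F_t|+\Psi^2)^{2p-1}\big]\le K\big(\mathbb E|F_t|^{2p}+\varepsilon_N^{2p}\big).$$

As $F_0=0$, Grönwall's inequality gives $\mathbb E|F_1|^{2p}\le K\varepsilon_N^{2p}$. Since $p$ and $\epsilon'$ are arbitrary, $F_1\prec\Psi^2$. Equivalently,

$$g_1-g_0\prec N^{-1}\|G_0a\|^2. \tag{15}$$

*Step 4: conclusion.* Lemma 3 gives $\|\hat H-M_1\|\prec N^{-1}$. As in (9), $a^*(\hat H-\zeta)^{-1}a-g_1\prec N^{-1}\|G_1a\|^2$. Also $\|G_1a\|^2\le2\|G_0a\|^2$ w.o.p., because $F_1\prec\Psi^2$. This proves (4) for $a=b$ and fixed $(\rho,\zeta)$.

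For uniformity, take a union bound over a grid of mesh $N^{-K}$ in $(\rho,\zeta)$. W.o.p., the quantities $r_j$, $\delta_j$, $\phi_j(v')$, $G_0$ and $G_1$ are explicit functions of $(\rho,\zeta)$ with polynomially bounded Lipschitz constants, and $\|G_0a\|\ge1/K$. Thus the bounds $r_j\ge1/2$, (6), (7) and (15) hold simultaneously for all parameters. The passage from (7) to Lemma 3 was deterministic, so existence, uniqueness and (4) with $a=b$ also hold simultaneously.

For general $a,b$, apply this to the vectors $2^la+\mathrm i^k2^{-l}b$, with $0\le k\le3$ and $|l|\le K\log N$. Polarization bounds the left-hand side of (4) by

$$O_\prec(N^{-1})\big(4^l\|G_0a\|^2+4^{-l}\|G_0b\|^2\big).$$

Choosing $l$ with $4^l$ comparable to $\|G_0b\|/\|G_0a\|$ and taking $\theta\le\epsilon$ finishes the proof. ∎

### 3.6. Proof of Corollary 1

W.o.p., the spectra of $\hat H$ and $H$ lie in a fixed interval $[0,K]$. Put $\eta_0=N^{-1+\epsilon}$, with $\epsilon\in(0,1)$.

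(i) For a small constant $\ell>0$, the function $(\sigma\zeta+\rho)^k$ is analytic and bounded near the rectangle $[-\ell,K+\ell]+\mathrm i[-\ell,\ell]$, uniformly in $\rho$. Apply Cauchy's formula on its boundary, where both resolvents are bounded. Where $|\operatorname{Im}\zeta|\ge\eta_0$, use (4) or its conjugate. The remaining part has length $4\eta_0$. The total error is $O(\eta_0)$.

(ii) By polarization we may take $a=b$. Let $\hat\mu,\mu$ be the spectral measures of $\hat H,H$ in the direction $a$, with Stieltjes transforms $\hat g,g$. For $\lambda\in[0,K]$, let $\mathcal P$ be the polygonal path through $-1+\mathrm i\eta_0$, $-1+\mathrm i$, $\lambda+\mathrm i$ and $\lambda+\mathrm i\eta_0$. We use Pleijel's inversion formula [17] in the form

$$\pi\mu([0,\lambda])=\operatorname{Im}\int_{\mathcal P}g\,d\zeta-\eta_0\operatorname{Re}g(\lambda+\mathrm i\eta_0)+O\big(\eta_0+\eta_0\operatorname{Im}g(\lambda+\mathrm i\eta_0)\big).$$

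To verify it, integrate $(x-\zeta)^{-1}$ along $\mathcal P$ for $x\ge0$. The imaginary part is $\operatorname{arccot}s+O(\eta_0)$ with $s=(x-\lambda)/\eta_0$, and

$$\Big|\operatorname{arccot}s-\pi\mathbf 1_{s\le0}-\frac s{1+s^2}\Big|\le\frac K{1+s^2}.$$

The same formula holds for $\hat\mu$. On $\mathcal P$, (4) reads $|\hat g-g|\le(\eta_0/\eta)\operatorname{Im}g$. Therefore

$$|(\hat\mu-\mu)([0,\lambda])|\le K\eta_0\Big(1+\operatorname{Im}g(\lambda+\mathrm i\eta_0)+\int_{\eta_0}^1\operatorname{Im}g(\lambda+\mathrm i\eta)\frac{d\eta}\eta\Big). \tag{16}$$

Since $\int_{\mathbb R}\operatorname{Im}g(\lambda+\mathrm i\eta)\,d\lambda=\pi$, the integral of the left-hand side over $[0,K]$ is $O(\eta_0\log N)$. Integrating by parts against the Lipschitz function $x\mapsto f(\sigma x+\rho)$ proves the claim, for all $f$ and $\rho$ at once. ∎

### 3.7. Proof of Proposition 1

(i) Let $B=A^*QA$, so that $\|B\|\le K$ and

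$$z^*Qz-N\gamma=\sum_{k,l}\bar w(k)B_{kl}w(l)-\operatorname{tr}B.$$

Expand the expectation in (D) by the moment–cumulant formula, over partitions of the factors $\bar w(k)$, $w(l)$ and the $2m$ linear forms. Singletons contribute zero, and all coordinate indices within a block must coincide. The partitions having $\{\bar w(k),w(l)\}$ as a block cancel against $\operatorname{tr}B$.

A block made only of linear forms is bounded by the Cauchy–Schwarz inequality. If $\bar w(k)$ and $w(l)$ lie in different blocks, these two blocks give $p^*Bp'$ with $\|p\|,\|p'\|\le K$. If they share a block with exactly one linear form, the third cumulant vanishes. If they share it with two or more, the contribution is at most $K\sum_k|B_{kk}||u(k)||u'(k)|\le K$ for two of the unit vectors $u,u'$.

(ii) By Corollary 1(i), we may replace $\hat C$ by $\hat S^\circ$. Since $r_j^{-1}-1=-(r_j-1)+O_\prec(N^{-1})$,

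$$a^*(\hat S^\circ-\hat S)b=-\frac\sigma n\sum_j(r_j-1)\,a^*z_jz_j^*b+O_\prec(N^{-1}).$$

The summands are i.i.d. with all $L^p$-norms $O(N^{-1/2})$. Their average is therefore within $O_\prec(N^{-1})$ of its mean.

(iii) Let $s$ be a uniform random sign, and let $g$ be an independent standard Gaussian vector in $\mathbb C^{N-1}$. Take $A=I$ and

$$w=\Big(\sqrt{1+s},\ \sqrt{1+s/\sqrt N}\;g\Big).$$

Then $\mathbb Eww^*=I$, $\gamma=1$ and $Q=I$. Let $B'$ be the lower $(N-1)\times(N-1)$ block of $B$. Given $s$, the variable $w^*Bw-\operatorname{tr}B$ is the sum of $sB_{11}+s\operatorname{tr}B'/\sqrt N$, a linear form in $g$, and $(1+s/\sqrt N)(g^*B'g-\operatorname{tr}B')$. Each has $\psi_1$-norm at most $K\|B\|_F$, so Assumption 1 holds. Finally,

$$\mathbb E\Big[\Big(\frac{\|w\|^2}N-1\Big)|w(1)|^2\Big]=\frac1N+\frac{N-1}{N^{3/2}},$$

and (ii) gives the stated limit. ∎

## 4. APPLICATION TO SPECTRAL PROJECTORS AND EIGENVECTORS

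Subspace methods use spectral projectors, which are discontinuous functions of the estimator. Theorem 1 handles them when combined with the following result of Ma and Misiakiewicz [13, Theorem 2.4].

Let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be independent and centered, with a common positive definite covariance $\Sigma$. Suppose that $\|\Sigma\|$ is bounded and that a positive proportion of the eigenvalues of $\Sigma$ is bounded away from zero. Suppose also that each moment of $\|\xi_i\|$ is polynomially bounded and that $\xi_i^*B\xi_i-\operatorname{tr}\Sigma B\prec\|B\|_F$ for all $B$. Define $m(\zeta)\in\mathbb C^+$ and $\Pi(\zeta)$ by

$$\zeta=-\frac1m+\frac1n\operatorname{tr}\Sigma(I+m\Sigma)^{-1},\qquad\Pi=-\zeta^{-1}(I+m\Sigma)^{-1}.$$

Then, on any regular domain in the sense of [13, Definition 2.2], $m$ and $\Pi$ are bounded and, simultaneously in $\zeta$,

$$a^*\Big(\Big(\frac1n\sum_i\xi_i\xi_i^*-\zeta\Big)^{-1}-\Pi\Big)b\prec\sqrt{\frac{\operatorname{Im}m}{N\eta}}+\frac1{N\eta}. \tag{17}$$

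Call a compact interval $J\subset(0,\infty)$ *regular for $\Sigma$* if $\mathcal D_\theta=\{\lambda+\mathrm i\eta:\lambda\in J,\ N^{-1+\theta}\le\eta\le1\}$ is a regular domain for every $\theta\in(0,1)$. This covers intervals inside the bulk on which the deformed Marčenko–Pastur density is bounded below, and neighbourhoods of regular edges [13, Lemma 2.3].

**Corollary 2.** *Let Assumption 1 hold with $w$ and $A$ real and $C$ positive definite. Fix $\rho\in\mathcal R_\kappa\setminus\{1\}$, and let $J$ be regular for $\Sigma=\mathbb E[z_1z_1^*/\max\{r_1,1/2\}]$. For deterministic unit vectors $a,b$:*

*(i) The local law (17) holds on each $\mathcal D_\theta$ with $\hat H$ in place of $\frac1n\sum_i\xi_i\xi_i^*$.*

*(ii) The spectral projectors satisfy*

$$\sup_{\lambda\in J}\big|a^*\mathbf 1_{[0,\lambda]}(\hat H)\,b-a^*\mathbf 1_{[0,\lambda]}(H^\circ)\,b\big|\prec N^{-1}.$$

*(iii) Simultaneously for all unit eigenvectors $e$ of $\hat C$ with eigenvalue in $\rho+\sigma J$, we have $|a^*e|^2\prec N^{-1}$.*

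*Proof.* Let $\xi_i$ be $A\tilde w_i$ multiplied by an independent random sign. By Section 3.1, these vectors satisfy the hypotheses of (17), and $H^\circ=\frac1n\sum_i\xi_i\xi_i^*$ w.o.p. In particular, on $\mathcal D_\theta$,

$$\eta\|(H^\circ-\zeta)^{-1}u\|^2=\operatorname{Im}u^*(H^\circ-\zeta)^{-1}u\prec1$$

for every deterministic unit vector $u$.

Apply Theorem 1 with $\ell=\min\{1,\min J\}$. The difference in (4) is then $O_\prec(1/(N\eta))$, which proves (i). For $\lambda\in J$, the path $\mathcal P$ stays in $\{|\zeta|\ge\ell\}$, so (16) applies and gives (ii) after polarization. Finally, if $\hat He=\lambda e$ with $\lambda\in J$ and $\eta=N^{-1+\theta}$, then

$$|a^*e|^2\le\eta\operatorname{Im}a^*(\hat H-\lambda-\mathrm i\eta)^{-1}a\prec N^{-1+\theta}.$$

Since $\theta$ is arbitrary, (iii) follows. ∎
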